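# On the Dirichlet problem for the game $p$-Laplacian on finite weighted graphs: a short proof by rescaling

Claude

*Autonomous unpublished manuscript*

Elmoataz, Desquesnes and Toutain introduced a game $p$-Laplacian on finite connected weighted graphs and stated that its Dirichlet problem has exactly one solution for $1\le p\le\infty$. For a non-empty boundary, we give a short, self-contained proof of existence for $1\le p\le\infty$ and of uniqueness for $1<p\le\infty$. Nothing more can be proved, because uniqueness fails at $p=1$ on a graph with four vertices. We write the operator as an upward slope minus a downward slope, and compare two solutions after multiplying one of them by a number that avoids a finite set. One argument covers all exponents $p>1$, including $p=\infty$. It needs no strict monotonicity, no nested maximization and no fixed point theorem.

**Key words:** Game $p$-Laplacian, weighted graphs, Dirichlet problem, comparison principle, infinity-Laplacian

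## 1 Introduction

### 1.1 Introduction and motivations

The game $p$-Laplacian arises from Tug-of-War games [11, 12]. Its graph versions are used to extend data from a few vertices to all the others, as in image inpainting and semi-supervised learning [2, 5]. The version of Elmoataz, Desquesnes and Toutain [5] combines a mean, a midrange and a median. Their main result, [5, Theorem 1], asserts existence and uniqueness for the Dirichlet problem on a finite connected graph.

The proof in [5] obtains existence from Brouwer's theorem, and uniqueness from the strict monotonicity of the mean. The mean has coefficient zero at $p=1$ and at $p=\infty$, so this uniqueness argument covers only $1<p<\infty$. At $p=1$ the assertion is false. Non-uniqueness for the median equation was already observed by Manfredi, Oberman and Sviridov [10, Example 6], and we give a smaller example in Section 4.

At $p=\infty$ the assertion is true (see [4]), but a further argument is needed. The shortest one known to us goes back to Le Gruyer and Archer [7, 8], and appears in Armstrong and Smart [1, Lemma 4] and in [10, Theorem 4]. Given two solutions $f$ and $h$, it maximizes $f-h$, then maximizes $f$ among the maximizers, and examines the neighbour in the steepest direction. Calder [3, Theorem 11] instead builds a path along which $f$ increases. The valid part of [5, Theorem 1] is essentially contained in [10], where it takes three theorems: one for strictly monotone operators, one (with two lemmas) for operators with a midrange term, and one for existence by Brouwer's theorem.

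In this paper, we prove uniqueness for all $1<p\le\infty$ with a single argument. A solution $f$ has a well-defined slope $Sf(u)$ at each interior vertex $u$. If $\lambda>0$ and $\lambda f-h$ is maximal at $u$, then $\lambda Sf(u)=Sh(u)$. There are finitely many vertices, so for all but finitely many $\lambda$ this forces both slopes to vanish, and the maximum spreads to every neighbour. For $1<p<\infty$ alone, the classical argument is just as short. The gain is that the separate, longer argument for $p=\infty$ disappears.

Several ingredients are borrowed. Comparing upward and downward slopes at a maximum point follows [1]. Graph operators are written as differences of norms of one-sided gradients in [6]. Rescaling by a factor close to $1$ is a familiar way to make a differential inequality strict when the right-hand side has a strict sign [9], although here the right-hand side is zero. For $\lambda$ slightly above $1$, the maximizers of $\lambda f-h$ are those selected by the nested maximization, but we do not use this fact. Our existence proof is Perron's method, close to [2, Theorem 4]. What we have not found elsewhere is the choice of $\lambda$ outside the finite set of slope ratios, which replaces the analysis of the steepest neighbour.

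### 1.2 Game $p$-Laplacian

For a smooth function on a Euclidean domain with non-vanishing gradient, put
$$\Delta_p^Nf=\tfrac1p|\nabla f|^{2-p}\operatorname{div}\big(|\nabla f|^{p-2}\nabla f\big),\qquad \Delta_\infty^Nf=|\nabla f|^{-2}\langle D^2f\,\nabla f,\nabla f\rangle .$$
Then $\Delta_p^N=\alpha\Delta_2^N+\beta\Delta_\infty^N+\gamma\Delta_1^N$, where
$$
(\alpha,\beta,\gamma)=
\begin{cases}
\big(\tfrac2p,\ 1-\tfrac2p,\ 0\big) & \text{for } 2\le p\le\infty,\\[2pt]
\big(2-\tfrac2p,\ 0,\ \tfrac2p-1\big) & \text{for } 1\le p\le 2.
\end{cases}
\tag{1.1}
$$
The graph operator has the same coefficients. We only use that they are non-negative, and that $\alpha+\beta>0$ when $p>1$.

### 1.3 Paper organization

Section 2 fixes the notation. Section 3 recalls the operator, splits it into two slopes and proves the theorem. Section 4 gives an example for each of the endpoints $p=1$ and $p=\infty$, and Section 5 concludes.

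## 2 Partial difference equations on graphs

### 2.1 Notations

Let $G=(V,E,w)$ be a finite undirected graph with symmetric weights $w\ge0$. We write $v\sim u$ when $w(u,v)>0$, and set $\mu(u)=\sum_{v\sim u}w(u,v)$. For $A\subset V$, the boundary is $\partial A=V\setminus A$, as in [5, (4.1)].

For real $t$, let $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, so that $t=t^+-t^-$. These operations, and inequalities, apply to vectors entry by entry. The median of a vector is the average of its two middle entries after sorting. The two coincide when the length is odd.

### 2.2 Gradient operators

The gradient of $f:V\to\mathbb R$ at $u$, and its two one-sided parts, are
$$
\nabla_wf(u)=\Big(\sqrt{w(u,v)}\,\big(f(v)-f(u)\big)\Big)_{v\sim u},
\qquad
\nabla_w^\pm f(u)=\big(\nabla_wf(u)\big)^\pm .
$$

## 3 Game $p$-Laplacian on graph

### 3.1 The operator and its two slopes

**Definition** ([5, (3.4) and (3.5)]). For $1\le p\le\infty$, set $\Delta^N_{w,p}=\alpha\Delta^N_{w,2}+\beta\Delta^N_{w,\infty}+\gamma\Delta^N_{w,1}$, with the coefficients (1.1) and
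$$
\begin{aligned}
\Delta^N_{w,2}f(u)&=\frac1{\mu(u)}\sum_{v\sim u}w(u,v)\big(f(v)-f(u)\big),\\
\Delta^N_{w,\infty}f(u)&=\tfrac12\big(\|\nabla_w^+f(u)\|_\infty-\|\nabla_w^-f(u)\|_\infty\big),\\
\Delta^N_{w,1}f(u)&=\operatorname{median}\big(\nabla_wf(u)\big).
\end{aligned}
$$

The formula for NLMin in [5, (3.1)] has a sign misprint. We follow [5, (2.13) and (3.4)].

For a vector $x=(x_v)_{v\sim u}\ge0$, put
$$
\sigma_u(x)=\frac{\alpha}{\mu(u)}\sum_{v\sim u}\sqrt{w(u,v)}\,x_v+\frac\beta2\max_{v\sim u}x_v+\gamma\operatorname{median}(x).
$$
Each of the three terms is continuous, non-negative, non-decreasing in every entry and positively homogeneous of degree one. Hence so is $\sigma_u$. If $p>1$, then $\alpha+\beta>0$, so $\sigma_u$ vanishes only at $x=0$.

The *upward* and *downward slopes* of $f$ at $u$ are $S^\pm f(u)=\sigma_u\big(\nabla_w^\pm f(u)\big)$. They satisfy
$$
\Delta^N_{w,p}f(u)=S^+f(u)-S^-f(u).
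\tag{3.1}
$$
This is linearity for the first term, and the definition for the second. For the third, let $a,b$ be the middle entries of a real vector $x$. The maps $t\mapsto t^\pm$ are monotone, so $a^\pm,b^\pm$ are the middle entries of $x^\pm$. Therefore $\operatorname{median}(x^+)-\operatorname{median}(x^-)=(a+b)/2=\operatorname{median}(x)$.

### 3.2 Existence and uniqueness for the Dirichlet problem

**Theorem 1** *Let $G=(V,E,w)$ be a finite connected weighted graph, let $A\subset V$ with $\partial A=V\setminus A\neq\emptyset$, and let $g:\partial A\to\mathbb R$. For $1\le p\le\infty$, the problem*
$$
\begin{cases}
\Delta^N_{w,p}f(u)=0, & u\in A,\\
f(u)=g(u), & u\in\partial A
\end{cases}
\tag{3.2}
$$
*has a solution $f:V\to\mathbb R$. For $1<p\le\infty$, the solution is unique. More precisely, if $1<p\le\infty$ and $\Delta^N_{w,p}f=\Delta^N_{w,p}h=0$ on $A$, then*
$$
\max_V\,(f-h)=\max_{\partial A}\,(f-h).
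\tag{3.3}
$$

**Proof of Theorem 1** *Uniqueness.* Let $p>1$, and let $f,h$ be as in (3.3). By (3.1), the two slopes of $f$ agree on $A$. Call their common value $Sf$, and define $Sh$ in the same way. Fix $\lambda>0$ different from the finitely many ratios $Sh(u)/Sf(u)$ with $u\in A$ and $Sf(u)>0$.

Suppose that $\lambda f-h$ attains its maximum over $V$ at some $u\in A$. Then $\lambda\nabla_wf(u)\le\nabla_wh(u)$. Taking positive and negative parts and applying $\sigma_u$ gives
$$
\lambda S^+f(u)\le S^+h(u),\qquad \lambda S^-f(u)\ge S^-h(u).
$$
Thus $\lambda Sf(u)=Sh(u)$. By the choice of $\lambda$, both sides are zero. Since $\sigma_u$ vanishes only at $0$, we get $\nabla_wf(u)=\nabla_wh(u)=0$. Hence every neighbour of $u$ also maximizes $\lambda f-h$.

Following a path from a maximizer to its first vertex in $\partial A$, we conclude that
$$\max_V\,(\lambda f-h)=\max_{\partial A}\,(\lambda f-h).$$
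Only finitely many $\lambda>0$ were excluded, so letting $\lambda\to1$ gives (3.3). If $f$ and $h$ both solve (3.2), then (3.3) gives $f\le h$, and by symmetry $f=h$.

*Existence.* Let $1\le p\le\infty$, $m=\min g$ and $M=\max g$. Consider the compact set
$$
K=\big\{f:V\to[m,M]\ :\ f=g \text{ on }\partial A,\quad S^+f\ge S^-f\text{ on }A\big\}.
$$
It contains the extension of $g$ by the constant $m$, whose downward slope vanishes on $A$. Choose $f\in K$ maximizing $\sum_{u\in V}f(u)$.

Suppose that $S^+f(u)>S^-f(u)$ at some $u\in A$. Then $\nabla_w^+f(u)\ne0$, so $f(u)<M$. Raise $f(u)$ slightly. By continuity, both strict inequalities persist. At any other vertex no entry of the gradient decreases, so $S^+f$ does not decrease and $S^-f$ does not increase. The new function is in $K$ and has a larger sum, which is impossible. Hence $S^+f=S^-f$ on $A$, and $f$ solves (3.2) by (3.1). $\square$

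**Remark 1** The condition $\partial A\ne\emptyset$ is necessary for uniqueness, since all constants are solutions when $A=V$. One may also take $\partial A$ to consist only of the vertices outside $A$ that are adjacent to $A$. The problem then involves only the values on $A\cup\partial A$. Theorem 1, applied after extending by zero to the remaining vertices, gives the same conclusions for functions on $A\cup\partial A$.

## 4 Examples

### 4.1 Failure of uniqueness for $p=1$

Take the complete graph on four vertices $a,b,u_1,u_2$, with arbitrary positive weights. Let $A=\{u_1,u_2\}$, $g(a)=0$ and $g(b)=1$. For $c\in[0,1]$, extend $g$ by $f(u_1)=f(u_2)=c$. The entries of $\nabla_wf(u_i)$ are
$$
-c\sqrt{w(u_i,a)}\ \le\ 0\ \le\ (1-c)\sqrt{w(u_i,b)},
$$
so their median is $0$. Every $c\in[0,1]$ therefore gives a solution of (3.2) with $p=1$. The uniqueness assertion of [5, Theorem 1] is false at this exponent, and the restriction $p>1$ in Theorem 1 cannot be removed.

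### 4.2 Failure of strict monotonicity for $p=\infty$

At a vertex with three neighbours, the gradients $(1,0,-1)$ and $(1,\tfrac12,-1)$ are ordered and distinct, yet $\Delta^N_{w,\infty}$ vanishes for both. So the strict inequality used in [5] is not available at $p=\infty$. Both gradients have slope $\tfrac12$, and equality of slopes is all that our proof needs.

## 5 Conclusion

On a finite connected weighted graph with non-empty boundary, the Dirichlet problem for the game $p$-Laplacian is solvable for $1\le p\le\infty$. The solution is unique for $1<p\le\infty$, and need not be for $p=1$. The proof rests on the splitting (3.1). Uniqueness follows by maximizing $\lambda f-h$ for a suitable $\lambda$, and existence by maximizing a sum over subsolutions.

## References

[1] ARMSTRONG, S. N. & SMART, C. K. (2010) An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. *Calc. Var. Partial Differential Equations* **37**, 381–384. arXiv:0906.3325.

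[2] CALDER, J. (2019) The game theoretic $p$-Laplacian and semi-supervised learning with few labels. *Nonlinearity* **32**(1), 301–330. arXiv:1711.10144.

[3] CALDER, J. (2019) Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. *SIAM J. Math. Data Sci.* **1**(4), 780–812. arXiv:1710.10364.

[4] ELMOATAZ, A., DESQUESNES, X., LAKHDARI, Z. & LÉZORAY, O. (2014) Nonlocal infinity Laplacian equation on graphs with applications in image processing and machine learning. *Math. Comput. Simul.* **102**, 153–163.

[5] ELMOATAZ, A., DESQUESNES, X. & TOUTAIN, M. (2017) On the game $p$-Laplacian on weighted graphs with applications in image processing and data clustering. *European J. Appl. Math.* **28**(6), 922–948.

[6] ELMOATAZ, A., TOUTAIN, M. & TENBRINCK, D. (2015) On the $p$-Laplacian and $\infty$-Laplacian on graphs with applications in image and data processing. *SIAM J. Imaging Sci.* **8**(4), 2412–2451.

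[7] LE GRUYER, E. (2007) On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$. *NoDEA Nonlinear Differential Equations Appl.* **14**, 29–55.

[8] LE GRUYER, E. & ARCHER, J. C. (1998) Harmonious extensions. *SIAM J. Math. Anal.* **29**(1), 279–292.

[9] LU, G. & WANG, P. (2008) A uniqueness theorem for degenerate elliptic equations. *Lecture Notes of Seminario Interdisciplinare di Matematica* **7**, 207–222.

[10] MANFREDI, J. J., OBERMAN, A. M. & SVIRIDOV, A. P. (2015) Nonlinear elliptic partial differential equations and $p$-harmonic functions on graphs. *Differential Integral Equations* **28**, 79–102. arXiv:1212.0834.

[11] PERES, Y., SCHRAMM, O., SHEFFIELD, S. & WILSON, D. (2009) Tug-of-war and the infinity Laplacian. *J. Am. Math. Soc.* **22**(1), 167–210.

[12] PERES, Y. & SHEFFIELD, S. (2008) Tug-of-war with noise: A game-theoretic view of the $p$-Laplacian. *Duke Math. J.* **145**(1), 91–120.

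Statement numbers for [1], [2], [3] and [10] refer to the arXiv versions.
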